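# Sharp Efficiency Limits for Case-Weighted Cumulative Incidence Estimation from Biobank Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A biobank is used to study many diseases in one cohort, whose members enter at different ages and are followed for a limited time. Gorfine, Zucker and Shoham brought prevalent cases into cumulative incidence estimation through weights computed from mortality data alone. We determine how far this approach can be improved, assuming that entry and censoring are independent of the life history and that the at-risk probability is bounded away from zero. For ages up to the youngest censoring age, a single design constant $\rho^*$ equals both (1) the best factor within which one weighting rule can match the semiparametric efficiency bound for all diseases, and (2) the largest factor by which complete follow-up can lower that bound. We find $\rho^*$ and the optimal weights for uniform recruitment with fixed follow-up, and we determine $\rho^*$ within a factor of four for general designs. For uniform recruitment at ages 40 to 69, with 13 years of follow-up and horizon 80, $\rho^*\approx1.017$, whereas the original weights can lose a factor of 14.5. At later ages, statement (1) remains valid for uniform designs in the rare-disease limit.

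**Keywords:** Delayed entry, Illness-death model, Information bound, Maximin efficiency, Prevalent cases.

## 1. Introduction

We study the precision with which disease incidence can be estimated in the illness-death model under delayed entry. Write $T_1$ for the age at diagnosis, with $T_1=\infty$ if there is none, and $T_2$ for the age at death. Participants are recruited alive between ages $c_L$ and $c_U$. The target is the cumulative incidence function (CIF)
$$
G=G(t)=\Pr(T_1\le t\mid T_2>c_L),\qquad 0<t\le\tau ,
$$
where $\tau$ is a fixed horizon. The age at diagnosis is recorded both for prevalent cases, diagnosed before recruitment, and for incident cases, diagnosed during follow-up.

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, discards the prevalent cases. Chang and Tzeng (2006) and Vakulenko-Lagun et al. (2017) retain them by inverse probability weighting. Gorfine, Zucker and Shoham (2024), hereafter GZS, found a particularly simple weighting in which each deceased case receives its Kaplan-Meier mass for all-cause mortality. The same weights serve every disease, and they give estimates for ages below $c_L$. Living cases receive no weight, however. GZS conclude that diseases such as breast cancer will require longer follow-up before their estimator applies.

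Zucker and Gorfine (2026) remove this restriction by estimating survival after diagnosis, separately for each disease, with a kernel smoother. Both papers assess efficiency through numerical comparisons. Wang, Ying and Xu (2022) and Morenz, Wolock and Carone (2024) develop influence-function methods for a different model, in which truncation may depend on baseline covariates.

To our knowledge, this work leaves two questions open. How much precision must be lost by using one weighting rule for all diseases? How much information can be gained by waiting for the participants to die?

We show that the two questions have the same answer at ages up to the youngest censoring age. These include all the pre-recruitment ages that motivated GZS. The answer is the value $\rho^*$ of a convex problem involving only the design, and we solve that problem for uniform recruitment with fixed follow-up. In an idealized UK Biobank design, a closed-form estimator that needs no smoothing has asymptotic variance within 3.2% of the complete-follow-up bound for every disease at these ages. When follow-up is short relative to the recruitment window, $\rho^*$ is large, and every fixed weighting rule is inefficient for some disease. At later ages we obtain a corresponding guarantee for rare diseases.

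Our estimator is an augmented weighting estimator in the sense of Robins and Rotnitzky (1992). Its variance is computed with the decomposition of Efron and Johnstone (1990). The use of worst-case relative efficiency goes back at least to Gastwirth (1966), and Cohen (2012) studies a similar criterion for unbiased estimation under monotone sampling. Our contributions are the lower bounds, their common constant, and its evaluation.

## 2. CIF Estimators

Put $T=\min(T_2,\tau)$ and $X=(T_1,T)$, where $T_1=\infty$ unless diagnosis occurs by age $T$. Let $P$ be the law of $X$ given $T_2>c_L$, let $F$ be the law of $T$, and let $S(u)=P(T\ge u)$. Expectation under $P$ is denoted by $E$, and expectation under the sampling distribution by $\mathbb E$. With $J=I(T_1\le t)$ we have $G=EJ$.

Let $R$ and $C$ be the ages at recruitment and censoring. For each of $n$ independent subjects we observe $R$, $V=\min(T,C)$ and $\delta=I(T\le C)$, together with $T_1$ if $T_1\le V$. We make three assumptions throughout.

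**A.1** For a sampled subject, $(X,R,C)$ has law $I(T\ge r)\,P(dX)\,\Gamma(dr,dc)$. Here $\Gamma$ is a finite measure on $\{c_L\le r\le c_U,\ c>r\}$, and $0<c_L\le c_U\le\tau$.

We call $\Gamma$ the design. It allows any dependence between $R$ and $C$. Define
$$
p(u)=\Gamma(R\le u),\qquad x(u)=\Gamma(C<u),\qquad y(u)=p(u)-x(u),\qquad \bar p=p(\tau).
$$
A sampled subject is at risk at age $u$ with probability $S(u)y(u)$.

**A.2** The distribution function of $T$ is continuous and strictly increasing on $[c_L,\tau)$, and $S(\tau)>0$. The functions $p$ and $x$ are continuous on $[c_L,\tau]$.

**A.3** $y>0$ on $[c_L,\tau]$.

Assumption A.3 requires a positive at-risk probability at $c_L$. When recruitment age has a density, we take $c_L$ slightly above the lowest recruitment age, retain the subjects with $V>c_L$, and replace $R$ by $\max(R,c_L)$. The target is then conditional on survival to this age.

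The youngest censoring age is $c_0=\sup\{u\le\tau:x(u)=0\}$. If $t\le c_0$, then $J$ is observed for every sampled subject.

### 2.1 The GZS Estimator and Additive Estimators

Let $Y_i(u)=I(R_i\le u\le V_i)$ and $\bar Y=n^{-1}\sum_iY_i$. Let $\widehat S$ be the left-continuous Kaplan-Meier estimator with delayed entry. Then $\widehat K=\widehat S/\bar Y$ estimates $1/y$. Throughout, division by zero is taken to give zero. Define
$$
\widehat G_0=\frac1n\sum_{i=1}^n\delta_iJ_i\widehat K(V_i).
$$
This is the GZS estimator, except that subjects still under observation at $\tau$ are counted as deaths at $\tau$. The two coincide when all cases die before $\tau$. Otherwise the change removes the bias caused by omitting those survivors.

Write $Z=\{(R_i,V_i,\delta_i)\}_{i\le n}$ for the mortality data. We call an estimator *additive* if it has the form
$$
\widetilde G=\frac1n\sum_{i=1}^nI(T_{1i}\le V_i)\,w_i(T_{1i},Z)\tag{1}
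$$
for arbitrary real measurable functions $w_i$, which may depend on $n$ and $t$. A case's weight may use its own onset age and the mortality data of the whole cohort, but no other diagnosis.

Among procedures that take $Z$ and a list of cases as input, these are exactly the ones for which the estimates for disjoint disease subtypes always sum to the estimate for their union. To see this, split the list into single cases.

### 2.2 The Proposed Estimator

Choose a bounded measurable function $a$, and give weight $a(s,c)$ to a case diagnosed at age $s$ and censored at age $c$. A case with $X=(s,u)$ is seen censored at $c\in[s,u)$ with design mass $dx(c)$, and is seen to die with design mass $y(u)$. Its expected total weight is therefore one if the weight on death is $\{1-\int_s^ua(s,c)\,dx(c)\}/y(u)$.

Let $\widehat x$ put mass $\{n\widehat S(V_j)\}^{-1}$ at each censored $V_j$. The resulting additive estimator is
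$$
\widehat G_a=\frac1n\sum_{i=1}^nI(T_{1i}\le t\wedge V_i)\left[(1-\delta_i)\,a(T_{1i},V_i)+\delta_i\widehat K(V_i)\left\{1-\int_{[T_{1i},V_i)}a(T_{1i},c)\,\widehat x(dc)\right\}\right].\tag{2}
$$
For a bounded function $g$ of $X$, write $\bar g(u)=E(g\mid T\ge u)$ and $Dg=g-\bar g(T)$. Let $h_c=a(T_1,c)I(T_1\le t\wedge c)$. The following result is proved in Appendix 1.

**Theorem 1.** *Under A.1–A.3, for each $t\le\tau$, $\sqrt n(\widehat G_a-G)$ converges in law to $N\{0,\sigma^2(a)\}$, where*
$$
\sigma^2(a)=E\left[\int_{c_L}^T(Dh_c)^2\,dx(c)+\frac1{y(T)}\left\{DJ-\int_{c_L}^TDh_c\,dx(c)\right\}^2\right].\tag{3}
$$

Thus the choice of $a$ affects only the variance. Finitely many coefficients of $a$ may also be estimated. Indeed, if $a=\sum_l\gamma_la_l$ with given $a_l$, the coefficient of $\gamma_l$ in (2) is $\widehat G_{a_l}-\widehat G_0=O_p(n^{-1/2})$. Replacing the $\gamma_l$ by consistent estimates leaves the limit unchanged.

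## 3. CIF Efficiency Bounds

Fix $\Gamma$ and $F$. By a *disease* we mean any law $P$ with $T\sim F$ and $0<G<1$. No Markov property is assumed.

Let $\sigma_*^2=\sigma_*^2(P)$ be the semiparametric efficiency bound for $G$ when both $P$ and $\Gamma$ are unknown. It bounds from below the asymptotic variance of every regular estimator, as well as the local asymptotic minimax risk (van der Vaart, 1998, Theorems 25.20 and 25.21). Define also
$$
\nu(du)=E\{(DJ)^2;\,T\in du\},\qquad \sigma^2_{\rm full}=\int\frac{d\nu}{p}.
$$
If recruitment is unchanged but everyone is followed to death or age $\tau$, then $x=0$ and $y=p$. Appendix 2 shows that the efficiency bound is then $\sigma^2_{\rm full}$.

For $t\le c_0$ we use weights $a(s,c)=a(c)$. Then $h_c=a(c)J$ for $x$-almost every $c$, and (3) becomes
$$
\sigma^2(a)=\int Q_a\,d\nu,\qquad Q_a(u)=\int_{c_L}^ua^2\,dx+\frac{\phi_a(u)^2}{y(u)},\qquad \phi_a(u)=1-\int_{c_L}^ua\,dx.\tag{4}
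$$
The disease enters only through $\nu$. Set
$$
\rho(a)=\max_{c_L\le u\le\tau}p(u)Q_a(u),\qquad \rho^*=\inf_a\rho(a).
$$
Since $\rho(\cdot)$ is continuous on $L^2(x)$, the infimum is the same over bounded functions and over $L^2(x)$. Our main result is proved in Appendix 2.

**Theorem 2.** *Suppose that A.1–A.3 hold and $t\le c_0$.*

*(a) For every bounded $a=a(c)$ and every disease,*
$$
\sigma^2_{\rm full}\le\sigma_*^2\le\sigma^2(a)\le\rho(a)\,\sigma^2_{\rm full}.
$$
*Moreover, $\sup_P\sigma^2(a)/\sigma_*^2=\rho(a)$.*

*(b) For every $\rho'<\rho^*$ there are finitely many diseases $P_1,\dots,P_N$ and an integer $n_0$ such that, for $n\ge n_0$, every additive estimator satisfies*
$$
\max_{j\le N}\frac{n\,\mathbb E_j(\widetilde G-G_j)^2}{\sigma_*^2(P_j)}\ge\rho'.
$$
*Here $G_j$ is the CIF under $P_j$. The $G_j$ can be taken arbitrarily small, and the weights may depend on the true $\Gamma$ and $F$.*

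*(c) $\displaystyle\sup_P\sigma_*^2/\sigma^2_{\rm full}=\rho^*$.*

Parts (a) and (b) identify $\rho^*$ as the exact price of using one rule for all diseases. Part (b) requires neither unbiasedness nor consistency. Part (c) is not restricted to additive estimators: it identifies $\rho^*$ as the greatest factor by which complete follow-up can lower the information bound.

For the GZS weights the worst-case factor is $\rho(0)=\max_up(u)/y(u)$. This factor is approached even among diseases whose cases all die before $\tau$, for which the unmodified GZS estimator is consistent.

## 4. Optimal Weights

We say that the design has *overlap index at most $L$*, where $L>0$, if
$$
y(u)\ge y_0:=\bar p/(L+1)\qquad\text{for }c_0\le u\le c_U.\tag{5}
$$
In the *uniform design*, recruitment age before truncation is uniform on $[r_0,c_U]$, and censoring occurs $W$ years after recruitment. We take $W<c_U-r_0$, $r_0<c_L<r_0+W$ and $c_U\le\tau<c_U+W$. Then $c_0=r_0+W$, and (5) holds with equality for $L=(c_U-r_0)/W-1$.

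For $\alpha\in L^2[0,L]$, put
$$
f_\alpha(z)=1-\int_0^z\alpha,\qquad U_\alpha(z)=\int_0^z\alpha^2+f_\alpha(z)^2,\qquad \rho_L=\inf_\alpha\max_{0\le z\le L}(1+z)U_\alpha(z).
$$
Writing $x_s(c)=x(c)-x(s)$, a bounded $\alpha$ gives the following weights for $c\ge s$:
$$
a(s,c)=\begin{cases}y_0^{-1}\,\alpha\{x_s(c)/y_0\},&c<c_U,\\[3pt] f_\alpha\{x_s(s\vee c_U)/y_0\}\big/\,y(s\vee c_U),&c\ge c_U.\end{cases}\tag{6}
$$
For $s\le c_0$ they do not depend on $s$. The next theorem is proved in Appendix 3.

**Theorem 3.** *Suppose that A.1–A.3 hold.*

*(a) For every design, $\omega/4\le\rho^*\le\omega$, where*
$$
\omega=\max_{c_L\le u\le\tau}\min\left\{\frac{\bar p}{x(u)},\ \frac{p(u)}{y(u)}\right\}
$$
*and $\bar p/x(u)$ is read here as $\infty$ when $x(u)=0$.*

*(b) Under (5), $\rho^*\le\rho_L$. Equality holds for the uniform design.*

*(c) Solve the equation*
$$
\zeta'(z)=\frac{(1+2\zeta)(\zeta-z)}{\zeta(1+z)},\qquad \zeta(L/2)=L/2,\tag{7}
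$$
*in the direction of decreasing $z$. The solution first meets the line $\zeta=2z$ at a point $z_1>0$, and*
$$
\rho_L=1+\frac{4z_1^3}{(1+3z_1)^2}.
$$
*The infimum is attained by the continuous function that is constant on each of $[0,z_1]$ and $[L/2,L]$, and on $[z_1,L/2]$ equals*
$$
\alpha(z)=\frac{\sqrt{\rho_L}}{(1+z)\sqrt{1+2\zeta(z)}}.\tag{8}
$$

*(d) The constant function $\alpha=4/(3L+4)$ gives*
$$
\rho_L\le1+\frac{L^3}{(3L+4)^2}.\tag{9}
$$
*As $L\to\infty$, $\rho_L\sim\sqrt{2L/27}$.*

At ages $t\le c_0$, the guarantee (9) is achieved by a rule with only two levels. Cases censored before $c_U$ receive weight $\gamma=4/(3\bar p+y_0)$, and cases censored later receive $\{1-\gamma x(c_U)\}/y(c_U)$. For given $L$, both levels can be estimated from $\widehat x$ and $\widehat K$, since $\bar p=x(c_U)+y(c_U)$.

For $t>c_0$, some subjects are censored before $J$ is known. The guarantee persists for rare diseases, as shown in Appendix 4.

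**Theorem 4.** *Suppose that A.1–A.3 and (5) hold, and let $a$ be given by (6) and (8). There is a constant $A$, depending only on $\Gamma$, $F$ and $L$, such that for every $t\le\tau$ and every disease with $G\le1/A$,*
$$
\sigma^2(a)\le\rho_L(1+AG)\,\sigma_*^2 .
$$
*Theorem 2(b) also holds for every $t\le\tau$. Hence, for the uniform design, $\rho_L$ is the best possible factor for additive estimators in the rare-disease limit.*

## 5. Application to the UK Biobank Design

We idealize the UK Biobank as a uniform design on ages 40 to 69 with $W=13$, so that $c_0=53$. Table 1 compares this design with two shorter follow-up periods. The last column comes from numerical integration of (7), and the other entries come from closed formulas.

**Table 1.** Worst-case ratio of asymptotic variance to the efficiency bound, for $t\le40+W$.

| $W$ (years) | $L$ | GZS weights, $\tau=69$ | Two-level weights | Optimal weights |
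|---|---|---|---|---|
| 13 | 16/13 | 2.23 | 1.032 | 1.017 |
| 5 | 4.8 | 5.80 | 1.33 | 1.15 |
| 2 | 13.5 | 14.50 | 2.24 | 1.46 |

The last two columns do not depend on $\tau$. For the GZS weights the ratio is $29/(69+W-\tau)$, so $\tau=69$ is their most favorable horizon. With $W=13$ and $\tau=80$, their ratio is 14.5.

Consider $W=13$ and $t\le53$. Following the whole cohort to death or age $\tau$, and then using an efficient estimator, improves on the variance of the optimal weights by a factor of at most about 1.017. This holds for every disease, however long its patients survive.

The simulation designs of GZS with uniform recruitment have random follow-up of at least 11 years. They satisfy (5) with $L=18/11$, so $\rho^*<1.056$ by (9). The actual UK Biobank recruitment distribution is not uniform, and its constant must be computed from its own functions $p$ and $x$.

## 6. Concluding Remarks

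The GZS idea of weights that serve every disease can be made nearly efficient when follow-up is a substantial fraction of the recruitment window. It suffices to give living cases a suitable weight and to reduce the weights of deceased cases accordingly. When follow-up is short, Theorems 2 and 3 show that no additive estimator is nearly efficient for all diseases. Disease-specific methods, such as that of Zucker and Gorfine (2026), are not subject to Theorem 2(b) and have more to gain in that setting.

The results have three limitations. They are first-order results at a fixed age. They assume independent entry and censoring and a nonvanishing at-risk probability. Finally, we have not determined the best factor for common diseases at ages above $c_0$.

## Appendix 1: Proof of Theorem 1

**Preliminary identities.** Let $g$ and $k$ be bounded functions of $X$. By A.2, $\bar g$ is continuous and of bounded variation. Differentiating $S(u)\bar g(u)=E(g;T\ge u)$ gives
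$$
S(u)\,d\bar g(u)=-E(Dg;\,T\in du),\tag{10}
$$
and neither side has mass at $\tau$. We also have
$$
E(Dg\,Dk;\,T\ge u)=S(u)\operatorname{Cov}(g,k\mid T\ge u).\tag{11}
$$
Indeed, the two sides agree at $\tau$. The right side is $E(gk;T\ge u)-S\bar g\bar k$, whose differential on $[c_L,\tau)$ is $-E(Dg\,Dk;T\in du)$ by (10).

Use the filtration that reveals $(R,C)$ at the start and reveals $X$ at age $T$. By A.1 and (10),
$$
M^g(u)=\delta\,Dg\,I(V\le u)+\int_{c_L}^uY\,d\bar g
$$
is a square-integrable martingale, and $d\langle M^g,M^k\rangle=Y(u)E(Dg\,Dk;T\in du)/S(u)$. Since $\mathbb EY=Sy$, for bounded functions $b_1,b_2$ of age we obtain
$$
\mathbb E\left(\int b_1\,dM^g\int b_2\,dM^k\right)=E\{b_1(T)b_2(T)y(T)\,Dg\,Dk\}.\tag{12}
$$

**Expansion.** Under A.1–A.3, $\widehat S-S$ and $\bar Y-Sy$ are $O_p(n^{-1/2})$ uniformly on $[c_L,\tau]$. The first statement is standard Kaplan-Meier theory (Andersen et al., 1993, Section IV.3), and the second follows from Donsker's theorem. Hence $\|\widehat K-1/y\|_\infty$ and $\|1/\widehat S-1/S\|_\infty$ have the same order.

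We work on the event that $\widehat S$ and $\bar Y$ are everywhere positive, whose probability tends to one. Let $\widehat P$ put mass $\delta_i\widehat K(V_i)/n$ at $X_i$. Then $\widehat P(T\ge u)=\widehat S(u)$. Almost surely no censoring age equals a death age, so $\widehat P(T>V_j)=\widehat S(V_j)$ for censored $j$.

For $c<\tau$ define
$$
e_c=I(T>c)\{h_c-\bar h_c(c)\},\qquad g=J-\int e_c\,dx(c).
$$
Then $Ee_c=0$, $Eg=G$ and $De_c=I(T>c)Dh_c$. Write $[\mu,\xi]=\iint e_c(X)\,\mu(dX)\,\xi(dc)$. Interchanging the sums in (2) gives
$$
\widehat G_a=\frac1n\sum_i(1-\delta_i)e_{V_i}(X_i)+\widehat Pg-[\widehat P-P,\ \widehat x-x].\tag{13}
$$

We claim that the last term is $O_p(n^{-1})$. Define $\widetilde P$ and $\widetilde x$ like $\widehat P$ and $\widehat x$, with $1/y$ and $S$ in place of $\widehat K$ and $\widehat S$. They are averages of independent bounded random measures with means $P$ and $x$. The last term of (13) splits into four pieces.

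- $[\widetilde P-P,\widetilde x-x]$ is a V-statistic whose bounded kernel is centered in each argument. It is $O_p(n^{-1})$.
- $|[\widehat P-\widetilde P,\widetilde x-x]|$ is at most $\|\widehat K-1/y\|_\infty\,n^{-1}\sum_i|\int e_c(X_i)\,(\widetilde x-x)(dc)|$. Conditioning on subject $i$ shows that each summand has mean $O(n^{-1/2})$. This piece is therefore $O_p(n^{-1})$.
- $[\widetilde P-P,\widehat x-\widetilde x]$ is handled in the same way, with the two measures interchanged.
- $[\widehat P-\widetilde P,\widehat x-\widetilde x]$ is $O_p(n^{-1})$, because both arguments have total variation $O_p(n^{-1/2})$.

Next, Fubini's theorem gives $\int\widehat S\,d\bar g=\widehat P\{\bar g(T)\}-Eg$. Therefore
$$
\widehat Pg-G=\widehat P(Dg)+\int\widehat S\,d\bar g=\frac1n\sum_i\int\widehat K\,dM_i^g .
$$
The process $\widehat K$ is predictable. The predictable variation of $n^{-1/2}\sum_i\int(\widehat K-1/y)\,dM_i^g$ is at most a constant times $\|\widehat K-1/y\|_\infty^2$. By Lenglart's inequality we may replace $\widehat K$ by $1/y$. Thus
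$$
\widehat G_a-G=\frac1n\sum_i\Psi_i+o_p(n^{-1/2}),\qquad \Psi=(1-\delta)e_V(X)+\int y^{-1}\,dM^g .
$$

Given $(R,V)$ and $\delta=0$, the law of $X$ is $P(\cdot\mid T>V)$. The first term of $\Psi$ then has mean zero and the second is constant, so the two terms are orthogonal. By (11) and (12), their variances are the two terms of (3). The central limit theorem completes the proof. ∎

## Appendix 2: Proof of Theorem 2

**Step 1: the information bound.** This step holds for every $t$. For bounded $k$, consider the submodel
$$
dP_\theta\propto e^{\theta k}\,dP,\qquad d\Gamma_\theta=\{S(r)/S_\theta(r)\}\,d\Gamma .
$$
It keeps the sampling law of $(R,C)$ fixed. Since $\Gamma$ is multiplied by a function of $r$ only, it also preserves quasi-independence of $R$ and $C$, or independence of $R$ and $C-R$, if either is assumed.

The derivative of $G$ at $\theta=0$ is $\operatorname{Cov}(J,k)$. Let $k^c$ be the conditional mean of $k$ given $T>c$ and the disease history up to age $c$. The observed-data score is the conditional mean of $k-\bar k(R)$ given the observation, namely
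$$
\ell_k=M^k(\tau)+(1-\delta)\{k^V-\bar k(V)\}.
$$
We have $\mathbb E(\ell_k\mid R,C)=0$. Scores that change only the sampling law of $(R,C)$ are therefore orthogonal to $\ell_k$, and they leave $G$ fixed. Using the same orthogonality as in Appendix 1, we obtain
$$
\sigma_*^2=\sup_k\frac{\operatorname{Cov}(J,k)^2}{\mathcal I(k)},\qquad \mathcal I(k)=E\{y(T)(Dk)^2\}+\int S(c)\operatorname{Var}(k^c\mid T>c)\,dx(c),\tag{14}
$$
where $\mathcal I(k)=\mathbb E\ell_k^2$.

Because $h_c$ is determined by the history up to $c$, (11) and (12) give
$$
\mathbb E(\Psi\ell_k)=E\left[\left\{Dg+\int_{c_L}^TDh_c\,dx(c)\right\}Dk\right]=E(DJ\,Dk)=\operatorname{Cov}(J,k).
$$
The Cauchy-Schwarz inequality now yields $\sigma_*^2\le\sigma^2(a)$.

For a bounded function $b$ of age, set $k_b=b(T)DJ+\int_{c_L}^Tb\,d\bar J$. By (10), $\bar k_b(u)=\int_{c_L}^ub\,d\bar J$, so
$$
Dk_b=b(T)\,DJ.\tag{15}
$$
Conditioning reduces variance, so (11) gives $\mathcal I(k)\le E\{p(T)(Dk)^2\}$. Taking $k=k_{1/p}$ in (14) shows that $\sigma_*^2\ge\sigma^2_{\rm full}$. When $x=0$, $\widehat G_0$ attains this value, which justifies its interpretation in Section 3.

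For $t\le c_0$, (4) gives $\sigma^2(a)\le\rho(a)\sigma^2_{\rm full}$. This proves the chain of inequalities in (a).

**Step 2: a finite grid.** For $u\le v$ we have $\phi_a(u)=\int_u^va\,dx+\phi_a(v)$. By the Cauchy-Schwarz inequality,
$$
Q_a(v)\ge\int_{c_L}^ua^2\,dx+\frac{\phi_a(u)^2}{y(u)+p(v)-p(u)}.\tag{16}
$$
For a constant $a$, direct expansion gives
$$
pQ_a=1+(x/y)(1-ap)^2.\tag{17}
$$

Fix $\eta>0$ with $\eta\max(x/y)\le1$. Choose $c_L=u_1<\dots<u_N=\tau$ such that $p(u_{j+1})-p(u_j)\le\eta\min y$. Put $I_j=[u_j,u_{j+1})$ for $j<N$ and $I_N=\{\tau\}$. Each cell has positive $F$-mass. By (16), every $a\in L^2(x)$ satisfies
$$
\inf_{I_j}Q_a\ge\frac{Q_a(u_j)}{1+\eta},\qquad \max_jp(u_j)Q_a(u_j)\ge\frac{\rho(a)}{1+\eta}.\tag{18}
$$
For the second inequality, use the first grid point at or after a maximizer of $pQ_a$.

**Step 3: a family of diseases.** Given $q:[c_L,\tau]\to[0,1]$, define a *simple disease* as follows. Draw $T\sim F$ and let $J=1$ with probability $q(T)$. If $J=1$, draw $T_1$ independently from the uniform law $\mu_0$ on $(0,t\wedge c_L)$. Otherwise set $T_1=\infty$. Then $d\nu=\{q(1-q)+(q-\bar J)^2\}\,dF$, and so
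$$
(1-\|q\|_\infty)\,q\,dF\le d\nu\le(q+\|q\|_\infty^2)\,dF.\tag{19}
$$

Let $P_j$ be the simple disease with $q=\varepsilon$ on $I_j$ and $q=0$ elsewhere. Its CIF is $G_j=\varepsilon F(I_j)$. By (17), the constant $a=1/p(u_j)$ satisfies $Q_a\le(1+\eta)/p(u_j)$ on $I_j$. Step 1 and (19) then show that, for all sufficiently small $\varepsilon$,
$$
\sigma_*^2(P_j)\le(1+\eta)^2\,G_j/p(u_j),\qquad j=1,\dots,N.\tag{20}
$$

For any bounded $a$, (18) and (19) give $\sigma^2(a)\ge(1-\varepsilon)G_jQ_a(u_j)/(1+\eta)$ under $P_j$. For some $j$, therefore,
$$
\sigma^2(a)/\sigma_*^2\ge(1-\varepsilon)\rho(a)/(1+\eta)^4 .
$$
Letting $\varepsilon\to0$ and then $\eta\to0$ completes (a). When $a=0$, continuity of $pQ_0=p/y$ allows us to omit the cell $I_N$. This proves the remark about the unmodified GZS estimator.

**Step 4: proof of (b).** Consider an estimator (1) with finite risk under every $P_j$, since otherwise there is nothing to prove. The law of $Z$ is the same under all the $P_j$. Given $Z$, the subjects' disease histories are independent. Under $P_j$, subject $i$ is a case with conditional probability
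$$
\pi_{ij}=\varepsilon\{\delta_iI(V_i\in I_j)+(1-\delta_i)P(T\in I_j\mid T>V_i)\}\le\varepsilon .
$$
Put $\bar w_i=\int w_i(s,Z)\,\mu_0(ds)$. The $i$th summand of (1) has conditional mean $\pi_{ij}\bar w_i$ and conditional variance at least $(1-\varepsilon)\pi_{ij}\bar w_i^2$. Since $\sum_j\pi_{ij}=\varepsilon$, finiteness of the risks implies that $\bar w_i$ is square integrable. Define
$$
a(c)=\frac1n\sum_i\mathbb E(\bar w_i\mid\delta_i=0,V_i=c),\qquad b(u)=\frac1n\sum_i\mathbb E(\bar w_i\mid\delta_i=1,V_i=u).
$$
These functions do not depend on $j$, and $a\in L^2(x)$.

The sampling subdistributions of censored and uncensored $V$ are $S\,dx$ and $y\,dF$. Hence $\mathbb E_j\widetilde G=G_j(1+\beta_j)$, where
$$
1+\beta_j=E\left\{\int_{c_L}^Ta\,dx+y(T)b(T)\ \Big|\ T\in I_j\right\}.
$$
By Jensen's inequality,
$$
n\operatorname{Var}_j\widetilde G\ge(1-\varepsilon)G_j\,E\left\{\int_{c_L}^Ta^2\,dx+y(T)b(T)^2\ \Big|\ T\in I_j\right\}.
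$$

Split both integrals at $u_j$. On $I_j$ we have $x(T)-x(u_j)+y(T)\le(1+\eta)y(u_j)$. Applying the Cauchy-Schwarz inequality to the part after $u_j$, and adding the squared bias, gives
$$
n\,\mathbb E_j(\widetilde G-G_j)^2\ge(1-\varepsilon)G_j\left[\int_{c_L}^{u_j}a^2\,dx+\frac{\{\phi_a(u_j)+\beta_j\}^2}{(1+\eta)y(u_j)}+nG_j\beta_j^2\right].
$$
For any $\beta_j$, the last two terms sum to at least $\phi_a(u_j)^2/\{(1+\eta)y(u_j)+(nG_j)^{-1}\}$. If $n\ge(\eta\min_jG_j\min y)^{-1}$, the bracket is therefore at least $Q_a(u_j)/(1+2\eta)$.

By (18) and (20), the maximum in (b) is at least
$$
\frac{(1-\varepsilon)\rho^*}{(1+2\eta)(1+\eta)^3}.
$$
This exceeds $\rho'$ when $\eta$ and $\varepsilon$ are small.

**Step 5: the exact bound for a simple disease.** We claim that $\sigma_*^2=\min_a\sigma^2(a)$ for a simple disease with $0<q(\tau)<1$. Put $\bar\nu(c)=\nu([c,\tau])$, which is at least $\nu(\{\tau\})>0$. The quadratic functional
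$$
\sigma^2(a)=\int\bar\nu\,a^2\,dx+\int\phi_a^2\,y^{-1}\,d\nu
$$
is continuous, convex and coercive on $L^2(x)$. Its minimizer satisfies
$$
\bar\nu(c)a(c)=\int_{[c,\tau]}b\,d\nu,\qquad b=\phi_a/y.\tag{21}
$$
Since $b$ is bounded, so is $a$.

Take $k=k_b$, which is a function of $(J,T)$. For a simple disease, $k^c=E(k\mid J,T>c)$. This is affine in $J$, with slope $\operatorname{Cov}(k,J\mid T>c)/\operatorname{Var}(J\mid T>c)$. By (11), (15) and (21), the slope equals $a(c)$. Thus
$$
\mathcal I(k)=\int yb^2\,d\nu+\int\bar\nu\,a^2\,dx=\sigma^2(a).
$$
Also $\operatorname{Cov}(J,k)=\int b\,d\nu$. Inserting $1=y(u)b(u)+\int_{c_L}^ua\,dx$ and using (21) shows that this too equals $\sigma^2(a)$. By (14), $\sigma_*^2\ge\sigma^2(a)$, which proves the claim.

**Step 6: proof of (c).** The upper bound follows from (a). For the lower bound, let $m_j(a)=E\{p(T)Q_a(T)\mid T\in I_j\}$. These functionals are convex and nonnegative, and (18) gives $\max_jm_j(a)\ge\rho^*/(1+\eta)^2$.

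The set of vectors in $\mathbb R^N$ that dominate $(m_1(a),\dots,m_N(a))$ for some $a$ is convex. It is disjoint from the open orthant in which every coordinate is below $\rho^*/(1+\eta)^2$. Separating the two sets gives a probability vector $\lambda$ with $\sum_j\lambda_jm_j(a)\ge\rho^*/(1+\eta)^2$ for all $a$. After adding $\eta$ to $\lambda_N$ and renormalizing, we have $\lambda_N>0$ and
$$
\sum_j\lambda_jm_j(a)\ge\rho^*/(1+\eta)^3\qquad\text{for all }a.
$$

Take the simple disease with $q(u)=\varepsilon\lambda_jp(u)/F(I_j)$ on $I_j$. As $\varepsilon\to0$, Step 5 and (19) give
$$
\sigma_*^2\ge\{1-O(\varepsilon)\}\,\varepsilon\rho^*/(1+\eta)^3,\qquad \sigma^2_{\rm full}\le\varepsilon+O(\varepsilon^2).
$$
Letting $\varepsilon\to0$ and then $\eta\to0$ proves (c). ∎

## Appendix 3: Proof of Theorem 3

**Part (a).** Let $a(c)=\omega/\bar p$ while $x(c)<\bar p/\omega$, and $a(c)=0$ afterwards. Put $\xi=\min\{1,\omega x(u)/\bar p\}$. Then $\int_{c_L}^ua^2\,dx=\omega\xi/\bar p$ and $\phi_a(u)=1-\xi$. If $\xi<1$, the definition of $\omega$ forces $p(u)/y(u)\le\omega$. In all cases,
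$$
p(u)Q_a(u)\le\omega\{\xi+(1-\xi)^2\}\le\omega .
$$

Conversely, let $u$ attain the maximum defining $\omega$, and take any $a$. If $\phi_a(u)\ge1/2$, then $p(u)Q_a(u)\ge p(u)/\{4y(u)\}\ge\omega/4$. Otherwise $\int_{c_L}^ua\,dx>1/2$, and so $\bar pQ_a(\tau)\ge\bar p/\{4x(u)\}\ge\omega/4$.

**Part (b).** We prove a statement for every onset age, which is also needed for Theorem 4. For the weights (6) and $u\ge s\vee c_L$, define
$$
p_s(u)=x_s(u)+y(u),\qquad Q_{a,s}(u)=\int_s^ua(s,c)^2\,dx(c)+\frac{\{1-\int_s^ua(s,c)\,dx(c)\}^2}{y(u)}.
$$
We claim that
$$
p_s(u)Q_{a,s}(u)\le\max_{0\le z\le L}(1+z)U_\alpha(z).\tag{22}
$$

If $x_s(u)=0$, the left side is $1=U_\alpha(0)$. Suppose next that $x_s(u)>0$ and $u\le c_U$. Put $z=x_s(u)/y_0$ and $v=y(u)/y_0$. By (5) and $p_s\le\bar p$, we have $1\le v\le L+1-z$. The left side of (22) equals
$$
(z+v)\left\{\int_0^z\alpha^2+\frac{f_\alpha(z)^2}{v}\right\},
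$$
which is convex in $v$. At $v=1$ it equals $(1+z)U_\alpha(z)$. At $v=L+1-z$ it is at most $(1+L)U_\alpha(L)$, by the Cauchy-Schwarz inequality applied to $f_\alpha(z)=\int_z^L\alpha+f_\alpha(L)$.

Finally, for $u\ge s\vee c_U$ we have $dy=-dx$, so $p_s$ is constant. There $a(s,u)$ is also constant, and $1-\int_s^ua(s,c)\,dx(c)=a(s,u)y(u)$. It follows that $Q_{a,s}$ is constant, which proves (22).

Taking $s=c_L$ gives $\rho^*\le\rho_L$. In the uniform design, $y=y_0$ on $[c_0,c_U]$, and $z=x(u)/y_0$ increases from $0$ to $L$. For any $a$, the substitution $\alpha(z)=y_0a(u)$ turns $pQ_a$ on that interval into $(1+z)U_\alpha(z)$. Hence $\rho^*\ge\rho_L$.

**Part (c): existence of $z_1$.** With $\kappa=\zeta/z$, equation (7) reads
$$
z\kappa'=\kappa-2-\frac{(1-1/\kappa)(2\kappa-1)}{1+z}.
$$
The right side is continuous and strictly negative on the compact set $1\le\kappa\le2$, $0\le z\le L/2$. As $z$ decreases from $L/2$, $\kappa$ therefore rises from 1 at least linearly in $-\log z$. It reaches 2 at some $z_1>0$. On $[z_1,L/2]$ we have $\zeta\ge z$, and hence $\zeta'\ge0$.

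**Part (c): the value of the candidate.** Put
$$
\varrho=1+\frac{4z_1^3}{(1+3z_1)^2}=\frac{(1+z_1)^2(1+4z_1)}{(1+3z_1)^2}.
$$
Define $\alpha$ as in the theorem, with $\varrho$ in place of $\rho_L$, and write $f=f_\alpha$ and $U=U_\alpha$. The function $\alpha$ is positive and nonincreasing.

On $[0,z_1]$ we have $\alpha=1/(1+3z_1)$. As in (17),
$$
(1+z)U(z)=1+\frac{z(3z_1-z)^2}{(1+3z_1)^2},
$$
which increases to $\varrho$ at $z_1$.

At $z_1$ we have $f=(1+\zeta)\alpha$. On $[z_1,L/2]$, (7) and (8) give
$$
\frac{\{(1+\zeta)\alpha\}'}{\alpha}=\frac{\zeta\zeta'}{1+2\zeta}-\frac{1+\zeta}{1+z}=-1 .
$$
So $f=(1+\zeta)\alpha$ on this whole interval. Then $U'=\alpha^2-2\alpha f=-\varrho/(1+z)^2$, and $(1+z)U(z)=\varrho$ there.

On $[L/2,L]$ we have $\alpha^2=\varrho/\{(1+L/2)^2(1+L)\}$ and $f(z)=\alpha\,(1+L-z)$. Substitution gives
$$
(1+z)U(z)=\varrho-\alpha^2(z-L/2)^2(L-z).
$$
Thus $(1+z)U(z)\le\varrho$ on $[0,L]$, with equality on $[z_1,L/2]\cup\{L\}$.

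**Part (c): optimality.** For $0\le z<L$, define $H(z)=1$ if $z\le z_1$, and otherwise
$$
H(z)=\exp\int_{z_1}^{z\wedge(L/2)}\frac{\alpha'}{\zeta\alpha}.
$$
Since $H$ is nonincreasing, there is a probability measure $\mu$ on $[z_1,L/2]\cup\{L\}$ with $\mu((z,L])=H(z)$. We have $f(L)=\alpha(L)$, and $(H\alpha)'=H'f$ on $(z_1,L/2)$. Consequently
$$
H(z)\alpha(z)=\int_{(z,L]}f\,d\mu,\qquad 0\le z<L.
$$
This is the first-order condition for $\alpha$ to minimize the convex functional $\tilde\alpha\mapsto\int U_{\tilde\alpha}\,d\mu$. For every $\tilde\alpha$, therefore,
$$
\int U_{\tilde\alpha}\,d\mu\ge\int U\,d\mu=\varrho\int\frac{\mu(dz)}{1+z}.
$$
It follows that $\max_z(1+z)U_{\tilde\alpha}(z)\ge\varrho$, and so $\rho_L=\varrho$.

**Part (d).** For $\alpha=4/(3L+4)$,
$$
(1+z)U_\alpha(z)=1+\frac{z(3L-4z)^2}{(3L+4)^2}.
$$
On $[0,L]$ the numerator has maximum $L^3$, attained at $L/4$ and at $L$. This proves (9).

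For the limit, let $\chi(v)=1-4v/27$ on $[0,9/4]$ and $\chi(v)=v^{-1/2}$ for $v\ge9/4$. This function is convex, decreasing and continuously differentiable. It satisfies $0<\chi(v)\le\min(1,v^{-1/2})$ and $\int_0^\infty(\chi')^2=2/27$.

For the upper bound, put $r=\sqrt{2L/27}$ and choose $\alpha$ so that $f_\alpha(z)=\chi(z/r)(1-z/L)$. The triangle inequality gives $\int_0^L\alpha^2\le(\sqrt r+1)^2/L$. Also $(1+z)f_\alpha(z)^2\le1+r(1-z/L)$. Therefore
$$
\rho_L\le1+(1+L^{-1})(\sqrt r+1)^2=r\{1+o(1)\}.
$$

For the lower bound, take the optimal $\alpha$ and set $\tilde f(v)=f_\alpha(\rho_Lv)$ on $[0,v_L]$, where $v_L=L/\rho_L$. The upper bound shows that $v_L\to\infty$. The constraint $(1+z)U_\alpha(z)\le\rho_L$ gives $\tilde f(v)\le v^{-1/2}$ and $\int_0^{v_L}(\tilde f')^2\le\rho_L^2/L$.

Since $\tilde f(0)=\chi(0)$, integration by parts gives, for $v_L\ge9/4$,
$$
\int_0^{v_L}(\tilde f-\chi)'\chi'=(\tilde f-\chi)(v_L)\,\chi'(v_L)-\int_{9/4}^{v_L}(\tilde f-\chi)\chi''\ge0 .
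$$
Hence $\rho_L^2/L\ge\int_0^{v_L}(\tilde f')^2\ge\int_0^{v_L}(\chi')^2$, and the last integral tends to $2/27$. ∎

## Appendix 4: Proof of Theorem 4

Assume $G\le S(\tau)/2$. All implied constants below depend only on $\Gamma$, $F$ and $L$. With $p_s$ as in Appendix 3, define
$$
k=J/p_{T_1}(T),\qquad B=Ek,
$$
where $k=0$ when $J=0$. Then $G/\bar p\le B\le G/\min y$.

Each of $J$, $h_c$ and $k$ is bounded in absolute value by a constant times $J$. Its conditional mean given $T\ge u$ is therefore $O(G)$, uniformly in $u$ and $c$. Removing the operator $D$ from (3) thus changes that expression by $O(G^2)$. By (22),
$$
\sigma^2(a)=E\{J\,Q_{a,T_1}(T)\}+O(G^2)\le\rho_LB+O(G^2).\tag{23}
$$

We now use $k$ in (14). We have $\operatorname{Cov}(J,k)=B(1-G)$ and $E\{y(T)(Dk)^2\}=E\{y(T)k^2\}+O(G^2)$. To bound the remaining term, separate the subjects diagnosed by age $c$ from those still healthy. Jensen's inequality gives
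$$
S(c)\operatorname{Var}(k^c\mid T>c)\le E(k^2;\,T_1\le c<T)+\frac{\{E(k;\,T_1>c,\,T>c)\}^2}{P(T_1>c,\,T>c)}.
$$
The last term is zero for $c\ge t$, and is at most $B^2/\{S(\tau)-G\}$ for $c<t$. Integrating with respect to $x$ yields
$$
\mathcal I(k)\le E\{k^2p_{T_1}(T)\}+O(G^2)=B+O(G^2).
$$
Thus $\sigma_*^2\ge B\{1-O(G)\}$. Together with (23) and $B\ge G/\bar p$, this proves the stated inequality.

Finally, every diagnosis under the diseases $P_j$ of Appendix 2 occurs before $c_L$. For these diseases, $J$, $G_j$ and the bound (14) are the same for all $t\ge c_L$. Steps 3 and 4 of that appendix therefore prove Theorem 2(b) for $t>c_0$ as well. ∎
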